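# Detecting Subcritical Factors in Regression Residuals at All Noise Levels Is Arithmetically as Hard as Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling algorithms such as *Uluru* fit a tall least squares problem in about the time needed to read it, whatever the noise level. We ask whether a regression with many responses can be *checked* as quickly, by testing its residuals for hidden common factors. We count exact real operations $+,-,\times,\div$ and comparisons, allow randomization, and require one operation budget to work at every noise level. In this model the answer changes at the Baik–Ben Arous–Péché (BBP) threshold. Take a Gaussian design with $p$ predictors, $p$ responses, $n=p^a$ observations ($a>1$) and a slowly growing number of factors. Consistent tests exist on both sides of the threshold. Above it, $(np+p^\omega)p^{o(1)}$ operations suffice, where $\omega$ is the exponent of matrix multiplication. Below it, the optimal cost has the same exponent as multiplying an $n\times p$ matrix by a $p\times p$ matrix. Unless $\omega=2$, there is therefore a range of $a$ in which one percent more data reduces the optimal cost by a power of $p$. The lower bound follows from a general inequality that bounds the power of a test by its operation count and the Hermite expansion of the likelihood ratio.

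## 1 Introduction

Dhillon, Lu, Foster and Ungar [1] showed that, for $n$ sufficiently large relative to $p$, the accuracy of ordinary least squares (OLS) can be reached in $O(np)$ operations. Their algorithm *Uluru* estimates the covariance matrix from a subsample and corrects the fit with the remaining data. Its guarantee does not depend on the signal-to-noise ratio, which is its advantage over plain covariance subsampling.

How much of a regression analysis can be done this cheaply? After fitting, one examines the residuals. With many responses, a standard concern is that they share unobserved factors. Strong factors produce an outlying eigenvalue in the residual covariance matrix. Factors below the BBP threshold [2, 3] do not, but they can still be detected by statistics that involve the whole spectrum [4]. Computing those statistics takes a matrix product, which is the step that subsampling was meant to avoid. We show that no other test avoids it.

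We make three contributions. The lower bounds apply to randomized programs that use exact rational operations and comparisons and must work at every noise level. They hold even if the program is told the true coefficients and the noise level.

1. **A bound on power in terms of running time.** Consider any noise alternative that is symmetric under signed permutations of the observations and of the responses, and has a square-integrable likelihood ratio. As the noise level tends to zero, a test with $T$ operations has power minus size at most $3\sqrt{T/M}\sum_j\sqrt j\,\|L_j\|$. Here $M$ is the asymptotic cost of the matrix product that forms the residuals, and the $L_j$ are the Hermite components of the likelihood ratio (Theorem 1).

2. **Below the threshold, subsampling is optimal.** Suppose the coefficients and noise level are known, and the factors are detectable but a fixed margin below the threshold. Then summing the squared residuals in one subsampled block has optimal cost up to subpolynomial factors (Theorems 2 and 3).

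3. **At the threshold, the cost drops unless $\omega=2$.** Above the threshold and for Gaussian designs, the power method combined with Uluru's correction step is consistent without knowing the coefficients or the noise level. For suitable shapes of the data it is polynomially faster than every consistent test just below the threshold, unless $\omega=2$ (Corollary 1).

Section 2 sets up the problem, Section 3 describes the tests, and Section 4 states the theorems. All proofs are in the Supplementary Material.

## 2 Notation and Preliminaries

Let $X$ be an $n\times p$ design, $W$ a $p\times q$ coefficient matrix and $\sigma>0$ the noise level. We assume $n\ge q$ throughout. The responses are
$$Y=XW+\sigma E,$$
with $E$ independent of $X$. In the *hidden factor problem* the rows of $E$ are i.i.d. $N(0,\Omega)$, and we test
$$H_0:\ \Omega=I_q\qquad\text{against}\qquad H_1:\ \Omega=I_q+\theta\,\Pi .$$
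Here $\Pi$ is an unknown orthogonal projection of rank $s$. The number of factors $s$ and their strength $\theta>0$ are known. Put
$$\lambda=\theta\sqrt{n/q},\qquad k_*=\Big(\frac{q}{s\theta}\Big)^2=\frac{nq}{(s\lambda)^2}.$$
The BBP threshold is $\lambda=1$.

We write $P_0$ for the null law of $E$, and $Q_{s,\theta}$ for its law under $H_1$ with $\Pi$ uniformly random. A sequence of tests is *consistent* if both error probabilities tend to zero uniformly in $W$, $\sigma$ and $\Pi$. For matrices, $\|\cdot\|$ is the spectral norm and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. For functions of $E$, $\|\cdot\|$ is the norm of $L^2(P_0)$.

### 2.1 Tests and Their Cost

A deterministic test is a computation tree [5] whose inputs are $\sigma$ and the entries of $X$, $W$ and $Y$. Each internal node does one of three things:

- it loads an input or a real constant;
- it applies $+,-,\times$ or $\div$ to two earlier values;
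- it branches on the sign of an earlier value.

Leaves say "accept" or "reject", and a division by zero means "accept". The *cost* is the depth of the tree. A randomized test of cost $T$ is a probability distribution over trees of depth at most $T$.

For fixed $(X,W)$ and a noise law $Q$ with a density, the *small-noise advantage* of a test is
$$\Delta(Q)=\lim_{\sigma\to0}\Big|\Pr_{E\sim Q}(\text{reject})-\Pr_{E\sim P_0}(\text{reject})\Big| .$$
We prove that this limit exists for Lebesgue-almost every $(X,W)$. The statistical difficulty does not depend on $\sigma$, since the inputs determine $E$.

### 2.2 Matrix Multiplication

For real $a,b,c\ge1$, let $M(a,b,c)=\lim_j R_j^{1/j}$, where $R_j$ is the tensor rank of the $\lceil a^j\rceil\times\lceil b^j\rceil$ by $\lceil b^j\rceil\times\lceil c^j\rceil$ matrix product. Thus $M(p^x,p^y,p^z)=p^{\omega(x,y,z)}$ for the usual rectangular exponent, and $\omega=\omega(1,1,1)$. We use these standard facts [5, 6].

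- $\log M$ is a symmetric, nondecreasing, convex and positively homogeneous function of $(\log a,\log b,\log c)$.
- $M(ta,b,c)\le tM(a,b,c)$ for $t\ge1$, and $M(a,b,c)\ge\max\{ab,\,(abc)^{\omega/3}\}$.
- For integers $a,b,c$, the number $M(a,b,c)$ is at most the complex border rank of the product. For every $\varepsilon>0$, the product can be computed in $O_\varepsilon((abc)^\varepsilon M(a,b,c))$ operations.

For real $k\ge1$, define
$$M_k=M(k/b,\,p,\,b),\qquad b=\min(q,\sqrt k),$$
and put $M_0=0$. This is the cost of the most nearly square block of $k$ entries of $XW$. The facts above give
$$M_{nq}=M(n,p,q),\qquad M_k\ge\min(1,k/k')\,M_{k'}\quad(k,k'\ge1).\tag{1}$$

## 3 Three Tests for Hidden Factors

**Full Subsampling (FS) test.** This test is given $W$ and $\sigma$, and has a parameter $K\ge1$. It takes $q_{\rm subs}=\min(q,\lceil\sqrt{Kk_*}\rceil)$ responses at random without replacement, and the first $n_{\rm subs}=\lceil Kk_*/q_{\rm subs}\rceil$ observations. It computes that block of $Y-XW$, and rejects if the sum of squares exceeds
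$$\sigma^2\,n_{\rm subs}\,q_{\rm subs}\Big(1+\frac1{4\sqrt{k_*}}\Big).$$

**Covariance test.** This split-sample form of John's sphericity test [7] uses neither $W$ nor $\sigma$. It runs OLS on two disjoint sets of $\lfloor n/2\rfloor$ observations and obtains unbiased residual covariance matrices $S_1,S_2$. Write $S^\circ=S-(\operatorname{tr}S/q)I$. The test rejects if
$$\langle S_1^\circ,S_2^\circ\rangle>\frac{s\theta^2}{2}\cdot\frac{\operatorname{tr}S_1}{q}\cdot\frac{\operatorname{tr}S_2}{q}.$$

**Uluru test.** This test also uses neither $W$ nor $\sigma$, and it never forms the residual matrix. Let $D$ select the first $400p$ observations, and put $X_{\rm subs}=DX$. Define
$$R=\Big(I-\tfrac{400p}{n}X(X_{\rm subs}^\top X_{\rm subs})^{-1}X^\top\Big)^{\lceil3\log_2n\rceil}\Big(I-X(X_{\rm subs}^\top X_{\rm subs})^{-1}X_{\rm subs}^\top D\Big).$$
The right factor gives the residual of a subsampled fit. Each left factor is a correction of Uluru's type, which uses all the observations with the subsampled covariance matrix.

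> **Algorithm 1: Uluru test** (for $\lambda>1$)
>
> 1. Compute $(X_{\rm subs}^\top X_{\rm subs})^{-1}$. Let $m=n-p$ and $\gamma=q/m$.
> 2. Let $\tilde S=Y^\top R^\top RY/m$, used only through products with vectors.
> 3. Set $\hat\sigma^2=\tilde S_{ii}$ for a uniformly random $i$. Let $B=(\tilde S/\hat\sigma^2-(1+\gamma)I)/\sqrt\gamma$.
> 4. Let $\nu=1+(\lambda+1/\lambda)/2$ and $t=\lceil C_\lambda\log q\rceil$, where $C_\lambda$ is a large constant.
> 5. Draw $g\sim N(0,I_q)$, and reject if $\|B^tg\|^2>\nu^{2t}$.

All square roots in these tests are taken of constants that do not depend on the data.

## 4 Theory

### 4.1 Lower Bounds

Call a noise law *symmetric* if it is unchanged by permutations and sign changes of the rows of $E$, and likewise of its columns.

**Theorem 1.** *Let $Q$ be symmetric with $L=dQ/dP_0\in L^2(P_0)$, and let $L_j$ be the degree-$j$ Hermite component of $L$. For every randomized test of cost $T$ and almost every $(X,W)$,*
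$$\Delta(Q)\le3\sqrt{\frac{T}{M(n,p,q)}}\;\sum_{j\ge1}\sqrt j\,\|L_j\| .$$

**Remark 1.** Whenever the sum stays bounded, every test of cost $o(M(n,p,q))$ has vanishing small-noise advantage. For a single factor with $\lambda<1$, the sum is at most $\lambda/(1-\lambda)^2$ (Lemma 6). So keeping any fixed part of the subcritical power found in [4], at every noise level, takes $\Omega(M(n,p,q))$ operations.

The next theorem allows many factors, where tests with vanishing error exist.

**Theorem 2.** *Let $s\le q/2$, and suppose that $\lambda_s:=\theta\sqrt{n/(q-s+1)}<1$. For every randomized test of cost $T$ and almost every $(X,W)$,*
$$T\ge\tfrac1{30}\,\Delta(Q_{s,\theta})^2\,(1-\lambda_s)^4\,M_{k_*}.$$
*In particular, if $X$ is random with a density and both error probabilities are at most $1/3$ for all $W,\sigma,\Pi$, then $T\ge(1-\lambda_s)^4M_{k_*}/270$.*

**Remark 2.** When $s=o(q)$ we have $\lambda_s/\lambda\to1$, so the bound reaches the BBP threshold. The design may have independent $N(0,1)$ entries.

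### 4.2 Upper Bounds

**Theorem 3.** *Suppose $\theta\le1$ and $(s\lambda)^2\ge K$. For every design, both error probabilities of the FS test are at most $128/K+4/\sqrt K$. For every $\varepsilon>0$ its cost is $O_{K,\varepsilon}((pk_*)^\varepsilon M_{k_*})$.*

In the remaining results, the rows of $X$ are i.i.d. $N(0,\Sigma)$ with $\Sigma$ positive definite and unknown. We let $p=q\to\infty$, with $p=o(n)$ and $s=o(q)$.

**Theorem 4.** *If $\theta\le1$ and $s\lambda^2\to\infty$, the Covariance test is consistent. Its cost is at most $M(n,p,p)\,n^{o(1)}$.*

**Theorem 5.** *If $\lambda>1$ is fixed, the Uluru test is consistent. Its cost is $O_\lambda(np\log^2n)+p^{\omega+o(1)}$.*

**Corollary 1.** *Fix $a>1$ and $\lambda>0$. Let $n=p^{a+o(1)}$, and let $s\to\infty$ with $s=p^{o(1)}$. The least cost of a consistent test is*
$$p^{\omega(a,1,1)+o(1)}\ \text{ if }\lambda<1,\qquad\text{and at most}\qquad p^{\max(a+1,\;\omega)+o(1)}\ \text{ if }\lambda>1 .$$
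*This holds whether or not the test is given $W$ and $\sigma$. If $\omega>2$, the first exponent is strictly larger than the second for every $a\in(1,\omega-1]$. If $\omega=2$, the two are equal for every $a$.*

### 4.3 Discussion

Fix the factors and let the sample grow, with $W$ and $\sigma$ known. The FS test succeeds once $n\ge q$ and $n$ exceeds a large multiple of $q/(s\theta)^2$. Its cost $M_{k_*}$ does not depend on $n$. By Theorem 2, further observations give no polynomial saving while $n$ stays a fixed fraction below $q/\theta^2$, provided $s=o(q)$.

The saving comes at $n=q/\theta^2$. Suppose $\omega>2$ and take $a=\omega-1$ in Corollary 1. With $1.005\,q/\theta^2$ observations, the Uluru test runs in time $(np)^{1+o(1)}$. With $0.995\,q/\theta^2$ observations, consistent tests still exist, but each needs at least $(np)^{(\omega+1)/3-o(1)}$ operations.

The results have three limits.

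- **They are relative to matrix multiplication.** Whether $\omega>2$ is open. A recent preprint reports $\omega\le9/4$ [8].
- **The budget may not grow as $\sigma\to0$.** The lower bounds say nothing about a fixed signal-to-noise ratio or about bit complexity. Computation trees are unsuited to that setting, because a tree can read enough digits of each input and store the answer at a leaf.
- **The operations are rational.** Rounding, square roots and transcendental functions of the data are not covered as unit-cost operations.

### 4.4 Run Time Complexity

| Test | Uses $W,\sigma$ | Main condition | Cost |
|---|---|---|---|
| FS | yes | $s\lambda$ large | $M_{k_*}$ |
| Covariance | no | $s\lambda^2\to\infty$ | $M(n,p,p)$ |
| Uluru | no | $\lambda>1$ fixed | $np+p^\omega$ |
| Any test with errors at most $1/3$ at every $\sigma$ | allowed | $\lambda_s\le$ a constant $<1$ | at least $M_{k_*}$ |

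Table 1: Costs for $p=q$, up to subpolynomial factors, under the assumptions of Theorems 2–5.

## 5 Related Work

The statistical side of the problem is well understood [2, 3, 4]. Lemma 6 is the standard Hermite calculation for the spiked Wishart model [9], and Lemma 7 uses the bidiagonal model of [10, 11]. Iterating with a sketched covariance matrix is also standard [12, 13]. We prove the upper bounds in order to have them in our cost model. The main contribution is the lower bounds.

Gaps between statistical and computational limits are usually derived from average-case conjectures such as planted clique [14]. Examples in which more data provably saves time have been built from cryptographic assumptions [15]. The low-degree method [9] uses Hermite norms as evidence of hardness. Theorem 1 turns these norms into an operation count, at the scale of matrix multiplication. It does not address the superpolynomial hardness for which that method is normally used.

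Lower bounds for spiked matrices and linear systems are known when the algorithm is restricted to matrix–vector products [16, 17] or to few rounds of linear measurements [18]. Our tests may use the input in any way, and we derive a restriction to linear information from their cost. Cheng, Diakonikolas, Ge and Woodruff [19] asked whether Gaussian covariance problems can be solved faster than rectangular matrix multiplication. They ruled out oblivious sketches and conjectured that a related distinguishing problem is hard.

Exact problems of linear algebra were shown to be as hard as matrix multiplication by Baur and Strassen [20] and by Bürgisser, Karpinski and Lickteig [21]. Conditional worst-case bounds for approximate problems appear in [22, 23]. Here the input is random, the output is one bit, and constant error is allowed.

The proof adapts several older ideas. That the fibres of a gradient map are affine goes back to Gordan and Noether [24], and Hessian rank was used as a complexity measure in [25]. Lemma 2 is a Gaussian analogue, for affine subspaces, of the revealment inequality of Schramm and Steif [26]. Lemma 3 is Strassen's truncation argument (see [5]). Lemma 4 is a version for subspaces of Schönhage's partial matrix multiplication theorem [27], and it uses Borel-fixed subspaces as in [28].

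## 6 Conclusion

A tall regression can be fitted in about linear time at every noise level, and its residuals can be screened for supercritical factors almost as quickly. For subcritical factors, any test in exact rational arithmetic that works at every noise level must pay for a block of the product $XW$. When the coefficients and noise level are known, subsampling pays essentially no more than that.

---

# Supplementary Material

As $\sigma\to0$, a cheap test can only locate $E$ within an affine subspace of small codimension. Section A shows that such information gives little power, and Section B derives the subspaces from the cost of the test. Sections C and D prove the theorems.

## A Properties of Flat Partitions

**Definition.** A *flat partition* of $\mathbb R^N$ is a measurable partition of a set of full measure into affine subspaces, called *flats*, with the following property. If $E$ has density $f$ and $\varphi(E)$ is the flat containing it, then given $\varphi(E)$, the point $E$ has density proportional to $f$ on that flat.

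Invertible linear maps preserve flat partitions and the codimensions of their flats. The condition on densities is not automatic. It fails for lines through the origin, where a Jacobian appears.

**Lemma 1.** *Let $G$ be the square of a nonzero real polynomial on $\mathbb R^N$. For $E$ in a set of full measure, the subspaces $E+\ker\nabla^2G(E)$ form a flat partition, and $G$ is a nonzero constant on each of them.*

*Proof.* Let $k$ be the maximal rank of $\nabla^2G$. If $k=0$, then $G$ is affine and nonnegative, hence constant. If $k=N$, the flats are points. Assume $0<k<N$.

A symmetric matrix of rank $k$ has a nonzero principal minor of order $k$. So we can order the coordinates as $E=(x,z)\in\mathbb R^k\times\mathbb R^{N-k}$ with $J=\det\partial_x^2G$ a nonzero polynomial. Let $U=\{J\ne0\}$.

Near a point of $U$, the pair $(u,z)$ with $u=\partial_xG$ is a coordinate system. Since the Hessian has rank $k$, locally $\partial_zG=w(u)$ depends on $u$ alone. The function $h=\langle x,u\rangle+\langle z,w\rangle-G$ satisfies
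$$dh=\langle x+w'(u)^\top z,\;du\rangle .$$
Hence $h$ also depends on $u$ alone, and $x=\nabla h(u)-w'(u)^\top z$.

The local level set of $u$ is therefore an open piece of an affine subspace $\varphi$, which is a graph over $z$. The polynomial map $\nabla G$ is constant on this piece, hence on all of $\varphi$. So $G$ is affine on $\varphi$, and it is constant there because it is nonnegative. At each point of $\varphi\cap U$, the direction space of $\varphi$ equals $\ker\nabla^2G$. In particular the slope of $\varphi$ is $A=-(\partial_x^2G)^{-1}\partial_x\partial_zG$, a smooth function on $U$.

Fix $z_0$. For $(x,z_0)\in U$ and any $z$, put $\psi(x,z)=x+A(x,z_0)(z-z_0)$. Then $u(\psi(x,z),z)=u(x,z_0)$. Differentiating in $x$ and taking determinants gives
$$J(\psi(x,z),z)\cdot\det\partial_x\psi(x,z)=J(x,z_0)\ne0 .$$
For fixed $x$, both factors on the left are polynomials in $z$, so both are constant. Thus $J$ is constant on $\varphi$, and $\det\partial_x\psi=1$.

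It follows that the flats lie in $U$ and partition it. Each meets $\{z=0\}$ exactly once. Taking $z_0=0$, the map $(x,z)\mapsto(\psi(x,z),z)$ is a bijection from $\{x:J(x,0)\ne0\}\times\mathbb R^{N-k}$ onto $U$, with Jacobian one. Here $x$ labels the flat and $z$ is an affine coordinate on it, which proves the condition on densities. Finally, discard the null set $\{G=0\}$, which meets $U$ in a union of flats. $\square$

**Lemma 2.** *Let $\mathcal A$ be a measurable union of flats of a flat partition whose codimensions are at most $k$. Let $P_0$ be the standard Gaussian law, and let $dQ/dP_0=\sum_jL_j$ be the Hermite expansion of a square-integrable likelihood ratio. With $\Gamma_j=\mathbb E_{P_0}[\nabla L_j\nabla L_j^\top]$,*
$$|Q(\mathcal A)-P_0(\mathcal A)|\le\frac{\sqrt k}{2}\sum_{j\ge1}\|\Gamma_j\|^{1/2}.$$
*If $Q$ is a symmetric law on $n\times d$ matrices, then $\|\Gamma_j\|=j\|L_j\|^2/(nd)$.*

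*Proof.* All expectations are under $P_0$. Write $L_j(E)=\langle F,E^{\otimes j}\rangle$ plus terms of lower degree, with $F$ a symmetric tensor. Let $|F|$ be its Euclidean norm, so that $\|L_j\|^2=j!\,|F|^2$. The derivative of $L_j$ in a direction $e$ is a pure Hermite polynomial of degree $j-1$ with leading tensor $jF(e,\cdot)$. Hence, for every orthogonal projection $P$,
$$\operatorname{tr}(P\Gamma_j)=j\cdot j!\,\big|(P\otimes I^{\otimes(j-1)})F\big|^2.\tag{2}$$

Let $P$ project onto the normal space of $\varphi=\varphi(E)$. Given $\varphi$, we have $E=E_\varphi+\xi$, where $E_\varphi$ is the point of $\varphi$ nearest the origin and $\xi$ is standard Gaussian on the range of $I-P$. As a polynomial in $\xi$, the function $L_j$ has degree-$j$ tensor $(I-P)^{\otimes j}F$. Keeping only this Hermite degree gives
$$\operatorname{Var}(L_j\mid\varphi)\ge j!\,\big|(I-P)^{\otimes j}F\big|^2\ge\|L_j\|^2-\operatorname{tr}(P\Gamma_j).$$
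The second inequality uses (2) and the fact that $I-(I-P)^{\otimes j}$ is at most the sum of the $j$ commuting projections that apply $P$ in one slot. By the law of total variance,
$$\operatorname{Var}\big(\mathbb E[L_j\mid\varphi]\big)\le\mathbb E\operatorname{tr}(P\Gamma_j)\le k\|\Gamma_j\| .$$

Now $Q(\mathcal A)-P_0(\mathcal A)=\sum_{j\ge1}\operatorname{Cov}(1_{\mathcal A},\mathbb E[L_j\mid\varphi])$ and $\operatorname{Var}1_{\mathcal A}\le1/4$. The Cauchy–Schwarz inequality gives the first claim.

If $Q$ is symmetric, each $L_j$ has the same symmetries, and $\Gamma_j$ commutes with them. The sign changes force $\Gamma_j$ to be diagonal, and the permutations force it to be scalar. Its trace is $j\|L_j\|^2$ by (2). $\square$

## B From Operations to Flats

**Lemma 3.** *Let $f$ be a polynomial in three groups of variables $A,B,C$. Suppose it is computed with $t$ multiplications and any number of affine combinations. Then the part of $f$ of degree one in each group has tensor rank at most $6t$.*

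*Proof.* Let the multiplications be $u_iv_i$. A superscript denotes the component of degree one in the listed groups and degree zero in the others.

The component $(u_iv_i)^{AB}$ equals $u_i^Av_i^B+u_i^Bv_i^A$ plus constant multiples of $u_i^{AB}$ and $v_i^{AB}$. By induction, every $AB$-component in the computation lies in the span of the $2t$ products $u_i^Av_i^B$ and $u_i^Bv_i^A$. The same holds for $AC$ and $BC$.

The component $(u_iv_i)^{ABC}$ is a combination of earlier $ABC$-components and of two-group components multiplied by linear forms in the third group. Collecting terms according to the $6t$ spanning products proves the lemma. $\square$

For a subspace $V$ of $n\times q$ matrices, let $\tau_V$ be the trilinear form $\langle Z,AB\rangle$, where $Z\in V$, $A$ is $n\times p$ and $B$ is $p\times q$.

**Lemma 4.** *The complex border rank of $\tau_V$ is at least $M_{\dim V}$.*

*Proof.* Work over $\mathbb C$. Let $k=\dim V\ge1$, and let $\rho$ be the border rank. The $k$-dimensional subspaces $V'$ for which $\tau_{V'}$ has border rank at most $\rho$ form a nonempty Zariski-closed subset of the Grassmannian. This subset is invariant under $GL_n\times GL_q$.

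Borel's fixed point theorem says that a connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point. So some such $V'$ is fixed by all pairs of invertible upper triangular matrices. Invariance under diagonal matrices makes $V'$ a span of matrix units. Invariance under triangular matrices makes their positions a Young diagram.

Let the column heights be $h_1\ge\dots\ge h_q$, with sum $k$. Since $\sum_{c\le q}1/c\le1+\ln q$, some $c$ has $ch_c\ge k/(1+\ln q)$. The diagram contains an $h_c\times c$ rectangle, so $M(h_c,p,c)\le\rho$. Therefore $M(k/c,p,c)\le(1+\ln q)\rho$.

As a function of $\log c$, the quantity $\log M(k/c,p,c)$ is convex and symmetric about $c=\sqrt k$. On $1\le c\le\min(q,k)$ it is thus smallest at $c=\min(q,\sqrt k)$. Hence $M_k\le(1+\ln q)\rho$.

Apply this inequality to $\tau_V^{\otimes j}=\tau_{V^{\otimes j}}$, whose parameters are $n^j,p^j,q^j,k^j$ and whose border rank is at most $\rho^j$. By homogeneity it reads $(M_k)^j\le(1+j\ln q)\rho^j$. Take $j$-th roots and let $j\to\infty$. $\square$

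Let $k(T)$ be the largest integer $k\in[0,nq]$ with $M_k\le30T$.

**Lemma 5.** *Fix a deterministic test of cost $T$. For almost every $(X,W)$ there are a flat partition of $\mathbb R^{n\times q}$ with codimensions at most $k(T)$, and a measurable union $\mathcal A$ of its flats, such that the following holds. For almost every $E$ and all sufficiently small $\sigma>0$, the test rejects $(X,W,XW+\sigma E,\sigma)$ exactly when $E\in\mathcal A$.*

*Proof.* **Step 1: the limiting leaf.** Represent each value in the tree as a fraction of polynomials in $(X,W,Y,\sigma)$, without cancelling common factors. This takes at most three multiplications per node. Replace any division by an identically zero value with an accepting leaf. At a branch on an identically zero value, keep only the zero branch. At every other branch, delete the zero branch.

For a nonzero polynomial $f$, write
$$f(X,W,XW+\sigma E,\sigma)=\sigma^{v}f^*(X,W,E)+O(\sigma^{v+1}),$$
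with $f^*$ a nonzero polynomial. The map $f\mapsto f^*$ is multiplicative. Fix $(X,W)$ such that $f^*(X,W,\cdot)\not\equiv0$ for each of the finitely many nonzero numerators and denominators in the tree. This excludes a null set.

For a leaf $\ell$, consider these polynomials along its path. Let $U_\ell$ be the set of $E$ at which all their $f^*$ are nonzero and give the signs that lead to $\ell$. The sets $U_\ell$ are disjoint and cover all but a null set. If $E\in U_\ell$, the test reaches $\ell$ for all small $\sigma$.

**Step 2: the flats.** Let $f$ now be the square of the product of all nonzero numerators and denominators on the path to $\ell$. It is computed with at most $5T$ multiplications. Apply Lemma 1 to $G=f^*(X,W,\cdot)$.

On each flat, $G$ is a nonzero constant, so each of its polynomial factors is constant. Hence $U_\ell$ is, up to a null set, a union of these flats. Keeping the flats inside $U_\ell$ for each $\ell$ gives a flat partition. Let $\mathcal A$ be the union of the flats that belong to rejecting leaves.

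**Step 3: their codimension.** The normal space of the flat through $E$ is the range $V$ of $\nabla^2G(E)$. Introduce matrices of variables $A,B,C$, and evaluate $f$ at
$$X'=X+\varepsilon A,\qquad W'=W+\varepsilon B,\qquad \sigma=\varepsilon^2,$$
$$Y'=XW+\varepsilon(AW+XB)+\varepsilon^2(E+C).$$
For each real $\varepsilon$ this substitution is affine in $(A,B,C)$, so the result still needs at most $5T$ multiplications. Moreover $Y'=X'W'+\sigma(E+C-AB)$. Therefore, coefficient by coefficient,
$$\varepsilon^{-2v}f(X',W',Y',\sigma)\longrightarrow G(E+C-AB)\qquad(\varepsilon\to0).$$

The part of the limit of degree one in each of $A,B,C$ is $-\langle\nabla^2G(E)\,C,\;AB\rangle$. By Lemma 3 it has border rank at most $30T$. As $C$ varies, $\nabla^2G(E)\,C$ ranges over $V$, so $\tau_V$ has border rank at most $30T$. Lemma 4 gives $\dim V\le k(T)$. $\square$

For a randomized test, Fubini's theorem shows that almost every $(X,W)$ satisfies Lemma 5 for almost every tree. By dominated convergence, the rejection probability under any $Q$ with a density tends to the average of $Q(\mathcal A)$ over trees. Thus $\Delta(Q)$ exists, and
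$$\Delta(Q)\le\mathbb E_{\rm tree}\,|Q(\mathcal A)-P_0(\mathcal A)| .\tag{3}$$

## C Proofs of the Lower Bounds

**Lemma 6.** *Let $d\le n$ and $\mu=\theta\sqrt{n/d}<1$. Let $L$ be the likelihood ratio of $n$ rows from $N(0,I_d+\theta uu^\top)$, averaged over a uniform unit vector $u$. Then $\sum_{j\ge1}\sqrt j\,\|L_j\|\le\mu/(1-\mu)^2$.*

*Proof.* Let $L^{u,\theta}$ be the ratio for fixed $u$. It is square-integrable because $\theta<1$. For $0\le\theta'\le\theta$, a Gaussian integral gives
$$\mathbb E_{P_0}\big[L^{u,\theta}L^{v,\theta'}\big]=(1-\theta\theta'\langle u,v\rangle^2)^{-n/2}.$$
The Ornstein–Uhlenbeck operator with correlation $r\in[0,1]$ multiplies Hermite degree $j$ by $r^j$, and it maps $L^{v,\theta}$ to $L^{v,r^2\theta}$. Hence, with $u,v$ independent,
$$\sum_jr^j\|L_j\|^2=\mathbb E\,(1-r^2\theta^2\langle u,v\rangle^2)^{-n/2}.$$

Write $(x)_j=x(x+1)\cdots(x+j-1)$, so that $\mathbb E\langle u,v\rangle^{2j}=(1/2)_j/(d/2)_j$. Comparing coefficients shows that the odd components vanish, and that for $j\ge1$,
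$$\|L_{2j}\|^2=\theta^{2j}\,\frac{(n/2)_j}{(d/2)_j}\cdot\frac{(1/2)_j}{j!}\le\frac{\mu^{2j}}2 .$$
The required sum is at most $\sum_j\sqrt j\,\mu^j\le\mu/(1-\mu)^2$. $\square$

### C.1 Proof of Theorem 1

By (1), $k(T)/(nq)\le30T/M(n,p,q)$. Combine this with (3) and Lemma 2, and use $\sqrt{30}/2<3$. $\square$

### C.2 Proof of Theorem 2

We add the factors one at a time. Let $u_1,\dots,u_s$ be a uniformly random orthonormal frame, and put $\Omega_i=I+\theta\sum_{l\le i}u_lu_l^\top$. Let $Q_i$ be the law of $E$ with row covariance $\Omega_i$, averaged over the frame. Then $Q_0=P_0$ and $Q_s=Q_{s,\theta}$. Fix a set $\mathcal A$ from Lemma 5, and write $k=k(T)$.

Condition on $u_1,\dots,u_{i-1}$, and put $d=q-i+1$. Multiply $E$ on the right by $\Omega_{i-1}^{-1/2}$. Then rotate so that the orthogonal complement of $u_1,\dots,u_{i-1}$ becomes the last $d$ coordinates. This linear map preserves flat partitions and their codimensions.

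The conditional version of $Q_{i-1}$ becomes $P_0$. The conditional version of $Q_i$ becomes the law of Lemma 6 on the last $d$ columns, with independent standard Gaussian columns elsewhere. Each $\Gamma_j$ is supported on the last $d$ columns, where the law is symmetric. With $\mu=\theta\sqrt{n/d}\le\lambda_s$, Lemmas 2 and 6 bound the difference of the two conditional probabilities of $\mathcal A$ by
$$\frac12\sqrt{\frac k{nd}}\,\frac{\mu}{(1-\mu)^2}=\frac{\theta\sqrt k}{2d(1-\mu)^2}\le\frac{\theta\sqrt k}{q(1-\lambda_s)^2},$$
where we used $d\ge q/2$. Average over the conditioning, sum over $i$, and apply (3):
$$\Delta(Q_{s,\theta})\le\frac{\sqrt{k/k_*}}{(1-\lambda_s)^2}.\tag{4}$$

If $\Delta>0$, then $k\ge1$ and $\min(1,k/k_*)\ge\Delta^2(1-\lambda_s)^4$. Also $k_*\ge1$, because $\theta<1$. So (1) gives
$$30T\ge M_k\ge\Delta^2(1-\lambda_s)^4M_{k_*}.$$

For the last statement, give $W$ independent Gaussian entries. At every $\sigma$, power minus size is at least $1/3$ on average over $X$, $W$ and $\Pi$. By dominated convergence the average of $\Delta$ is at least $1/3$. The right side of (4) is therefore at least $1/3$, and the same calculation applies. $\square$

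## D Proofs of the Upper Bounds

We use the following bound [29, Theorem II.13]. For $m\ge d$, all singular values of a standard Gaussian $m\times d$ matrix lie in
$$\big[\sqrt m-\sqrt d-t,\ \sqrt m+\sqrt d+t\big]\tag{5}$$
with probability at least $1-2e^{-t^2/2}$.

**Lemma 7.** *Let $S=Z^\top Z/m$, where $Z$ has $m\ge q$ independent rows from $N(0,\Omega)$. Put $\gamma=q/m$ and $B_0=(S-(1+\gamma)I)/\sqrt\gamma$. Suppose $q\to\infty$ and $\theta/\sqrt\gamma\to\lambda\in(1,\infty)$. Then $\|B_0\|\le2+o_P(1)$ under $H_0$, and $\|B_0\|\ge\lambda+1/\lambda-o_P(1)$ under $H_1$.*

*Proof.* The null claim follows from (5) with $t=q^{1/4}$.

Under $H_1$, write $Z=Z_0\Omega^{1/2}$ with $Z_0$ standard Gaussian. The top eigenvalue of $S$ equals that of $Z_0\Omega Z_0^\top/m$, which is monotone in $\Omega$. So we may take $\Omega=I+\theta e_1e_1^\top$.

Householder reduction turns $Z$ into an upper bidiagonal matrix with independent entries. Its diagonal is $\sqrt{1+\theta}\,\chi_m,\chi_{m-1},\dots$ and its superdiagonal is $\chi_{q-1},\chi_{q-2},\dots$ [10, 11]. Put $\mu=\theta/\sqrt\gamma$. In this basis, each fixed leading block of $B_0$ is within $O_P(q^{-1/2})$ of the same block of an infinite symmetric tridiagonal matrix. That matrix has diagonal $(\mu-\sqrt\gamma,0,0,\dots)$ and off-diagonal $(\sqrt{1+\theta},1,1,\dots)$.

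Direct substitution shows that $((1+\theta)^{-1/2},\mu^{-1},\mu^{-2},\dots)$ is an eigenvector of it, with eigenvalue $\mu+1/\mu$. The entries decay geometrically and $\theta$ is bounded. Long fixed truncations therefore have Rayleigh quotient arbitrarily close to that eigenvalue, uniformly along the sequence. $\square$

### D.1 Proof of Theorem 3

The assumption says $Kk_*\le nq$. This gives $n_{\rm subs}\le n$ when $q_{\rm subs}=q$. Otherwise $n_{\rm subs}\le q_{\rm subs}\le n$.

Let $N=n_{\rm subs}q_{\rm subs}\ge Kk_*$ and $h=N/(4\sqrt{k_*})$. Let $U$ be the sum of squares of the selected entries of $E$, minus $N$. The test rejects when $U>h$. Under $H_0$, $U$ has mean zero and variance $2N$. The size is therefore at most $2N/h^2\le32/K$.

Under $H_1$, let $\zeta$ be the sum of $\Pi_{ii}$ over the selected responses. Its mean is $sq_{\rm subs}/q$, and its variance is at most its mean because $0\le\Pi_{ii}\le1$. If $q_{\rm subs}=q$, then $\zeta$ is constant. Otherwise its mean is at least $\sqrt K/\theta\ge\sqrt K$. So $\zeta$ is at least half its mean, except with probability at most $4/\sqrt K$.

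Given such a selection, $U$ has mean $n_{\rm subs}\theta\zeta\ge2h$ and variance at most $2N(1+\theta)^2\le8N$. The test then accepts with probability at most $8N/h^2\le128/K$.

The cost is dominated by one product of shape $n_{\rm subs}\times p\times q_{\rm subs}$. Its dimensions are at most $O_K(1)$ times those in the definition of $M_{k_*}$. $\square$

### D.2 Proof of Theorem 4

The decision does not depend on $W$ or $\sigma$, so take $\sigma=1$. With $m=\lfloor n/2\rfloor-p$, the matrices $mS_1$ and $mS_2$ are independent Wishart matrices with $m$ degrees of freedom and scale $\Omega$.

For every symmetric $A$, $\operatorname{Var}\langle S_i,A\rangle\le8\|A\|_F^2/m$. Hence $\mathbb E\|S_i^\circ-\Omega^\circ\|_F^2\le8q^2/m$. It follows that $\langle S_1^\circ,S_2^\circ\rangle$ has mean $\|\Omega^\circ\|_F^2$ and variance at most
$$16\|\Omega^\circ\|_F^2/m+64q^2/m^2 .$$

The mean is zero under $H_0$ and $s\theta^2(1-s/q)$ under $H_1$. Since $s\theta^2=s\lambda^2q/n$ and $s\lambda^2\to\infty$, the variance is $o((s\theta^2)^2)$. Also $\operatorname{tr}S_i/q\to1$ in probability. Chebyshev's inequality gives consistency.

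The cost is that of a constant number of products of shape $n\times p\times p$, in some order, and of inversions of positive definite $p\times p$ matrices. Each inversion costs $p^{\omega+o(1)}$ [5]. $\square$

### D.3 Proof of Theorem 5

Let $H$ project onto the column space of $X$, and put $A=\frac n{400p}X_{\rm subs}^\top X_{\rm subs}$. Apply (5) with $t=\sqrt p$ to the whitened versions of $X$ and $X_{\rm subs}$. With probability at least $1-4e^{-p/2}$, the eigenvalues of $A^{-1}X^\top X$ lie in
$$\big[(0.9/1.1)^2,\,(1.1/0.9)^2\big]\subset[1/2,\,3/2].$$

On this event, $I-XA^{-1}X^\top$ has norm at most $1/2$ on the column space of $X$, and it is the identity on the orthogonal complement. The subsampled fit $X(X_{\rm subs}^\top X_{\rm subs})^{-1}X_{\rm subs}^\top D$ has norm at most $\sqrt n$. Therefore
$$\|R-(I-H)\|\le n^{-3}(1+\sqrt n).$$

Moreover $RX=0$ exactly, so $RY=\sigma RE$ for every $W$ and $\sigma$. It follows that $\tilde S/\sigma^2=S+O_P(n^{-5/2})$ in spectral norm, where $S=E^\top(I-H)E/m$. This $S$ has the law in Lemma 7, and $\theta/\sqrt\gamma\to\lambda$.

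For the random index $i$ we have $\mathbb E\,\Pi_{ii}=s/q\to0$. So under either hypothesis,
$$\hat\sigma^2/\sigma^2=1+\theta\,o_P(1)+O_P(m^{-1/2})=1+o_P(\sqrt\gamma).$$
Since $\|S\|=O_P(1)$, we obtain $\|B-B_0\|=o_P(1)$.

Choose constants with $2<\nu_0<\nu<\nu_1<\lambda+1/\lambda$. By Lemma 7, with probability tending to one,
$$\|B^tg\|^2\le2q\,\nu_0^{2t}\ \text{ under }H_0,\qquad\|B^tg\|^2\ge\nu_1^{2t}/q\ \text{ under }H_1 .$$
The second bound holds because $B$ is symmetric and the component of $g$ along its dominant eigenvector is standard normal. For $C_\lambda$ large, the threshold $\nu^{2t}$ separates the two bounds. All these estimates are uniform in $W$, $\sigma$ and $\Pi$.

Step 1 of the algorithm costs $p^{\omega+o(1)}$. Each of the $t+1$ products with $\tilde S$ costs $O(np\log n)$. $\square$

### D.4 Proof of Corollary 1

Suppose $\lambda<1$. Then $\lambda_s\to\lambda$, and $k_*=p^{a+1+o(1)}\ge q^2$ for large $p$. Hence
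$$M_{k_*}=M(k_*/p,\,p,\,p)=p^{\omega(a,1,1)+o(1)}.$$
Theorem 2 gives the lower bound, even when $W$ and $\sigma$ are given. Theorem 4 gives the matching upper bound without them. For $\lambda>1$, apply Theorem 5.

If $1<a\le\omega-1$, then
$$\omega(a,1,1)\ge\omega(a+2)/3>\omega=\max(a+1,\omega).$$
If $\omega=2$, splitting the product into square blocks gives $\omega(a,1,1)=a+1$. $\square$
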